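# When the Cycle Length Is Not an Integer: A Two-Thirds Law for Greedy Periodic Policies, with Application to Storage

Claude

*Autonomous unpublished manuscript*

**Abstract—** A periodic Markov Decision Process needs an integer cycle length, which many seasonal phenomena do not have. We ask what is lost by acting greedily for a model whose frequency is wrong by $\epsilon$. We consider finite problems with data twice continuously differentiable in the phase and discounted values of bounded span. With a suitable discount factor, the long-run loss per step, averaged over the initial phase, is $O(\epsilon^{2/3})$ if only the rewards are seasonal, and $O((\epsilon\log(1/\epsilon))^{2/3})$ if the transitions are seasonal too. First-order perturbation gives only $O(\epsilon^{1/2})$. The same rates govern the optimal gain as a function of the frequency. Two-state examples show that the exponent $2/3$ is optimal, both for the gain and for feedback rules. For a battery with concave rewards and marginal prices Lipschitz in the phase, the exponent improves to one.

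## I. INTRODUCTION

Seasonal dynamic programs are commonly solved as periodic ones, although the season is rarely a whole number of time steps. A year has about 52.18 weeks, and the main tide repeats every 12.42 hours. The modeler replaces the true frequency $\alpha$ by a fraction $\beta=q/p$ and solves a $p$-periodic problem. The two calendars then drift apart, and the controller has to correct for the drift indefinitely.

Periodic dynamic programs go back to Riis [2]. Hu and Defourny [1] bound the loss of policies greedy for approximate periodic value functions, taking the cycle length as exact. Smooth dependence on the phase is used in [3] to calibrate such models, and control problems with several periods are formulated in [4]. We know of no earlier study of how the optimal gain, or the loss of a greedy policy, depends on the frequency.

Known tools give a baseline. With discount horizon $T$, the simulation lemma [5] shows that a phase error $\epsilon$ moves the values by $O(T\epsilon)$. Discounting itself costs $O(1/T)$ per step. Balancing the two, in the spirit of [6], [7], gives $O(\epsilon^{1/2})$. The same exponent appears in the continuity theorem of Avron, van Mouche and Simon for spectra of quasi-periodic operators [8].

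This paper makes two contributions.

- We show that, for smooth problems of bounded span, the relative values move on average by only $O(\sqrt T\epsilon)$, with an extra factor $\log T$ when the transitions are seasonal. This gives the exponent $2/3$, which we prove optimal. When only the rewards are seasonal, a single periodic solution with occasional calendar corrections has expected loss $O(\epsilon^{2/3}+p^{-2})$.

- We show that the storage model of [1], with prices Lipschitz in the phase, escapes this law. Its gain is Lipschitz in the frequency, and we find the best constant.

Section II sets up the problem. Section III proves the bounds and the optimality of the exponent. Section IV gives the calendar algorithm, Section V treats storage, and Section VI lists open points.

## II. SEASONAL PROBLEMS WITH A REAL CYCLE LENGTH

### A. Problem Formulation

The phase $\theta$ lies on the circle $\mathbb T=\mathbb R/\mathbb Z$. Integrals are over $\theta\in\mathbb T$ with Lebesgue measure, and $\|x\|$ is the distance from $x$ to the nearest integer.

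States and actions are finite, and the admissible actions do not depend on the phase. In phase $\theta$, action $a$ in state $s$ earns $R_\theta(s,a)$ and leads to $s'$ with probability $P_\theta(s,a,s')$. At frequency $\alpha$, the phase at time $t$ is $\theta+t\alpha$, and the controller observes it.

Let $J_n^{\alpha,\pi}(\theta,s)$ be the expected undiscounted reward of a policy $\pi$ over $n$ steps, and let $J_n^\alpha(\theta,s)$ be its maximum over $\pi$.

**Definition 1.** The optimal gain and the loss of $\pi$ are

$$g(\alpha)=\lim_n\frac1n\int\max_s J_n^\alpha(\theta,s),\qquad \ell(\pi,\alpha)=g(\alpha)-\liminf_n\frac1n\int\min_s J_n^{\alpha,\pi}(\theta,s).$$

The first limit exists by subadditivity.

### B. Optimality Conditions of the Model

Fix a model frequency $\beta$ and a discount factor $\gamma=1-1/T$, with $T\ge1$. Let $V$ be the bounded solution of

$$V(\theta,s)=\max_a\Big\{R_\theta(s,a)+\gamma\sum_{s'}P_\theta(s,a,s')V(\theta+\beta,s')\Big\}.\tag{1}$$

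The *greedy rule* $d(\theta,s)$ is the first maximizer in a fixed order. If $\beta=q/p$, then (1) restricted to the orbit of $\theta$ is the $p$-periodic problem of [1]. Using $d$ thus means taking the first decision of the periodic model anchored at the current phase.

We write $\epsilon=\|\alpha-\beta\|$, with representatives chosen so that $\epsilon=|\alpha-\beta|$. For a function of the state, $\operatorname{sp}h=\max_sh-\min_sh$. Sections III and IV use two assumptions.

**Assumption 1.** $R$ and $P$ are $C^2$ in $\theta$. We set

$$M_R=\max_{\theta,s,a}|\partial_\theta^2R_\theta(s,a)|,\qquad M_P=\max_{s,a}\sum_{s'}\max_\theta|\partial_\theta^2P_\theta(s,a,s')|.$$

**Assumption 2.** There is a constant $D$ such that $\operatorname{sp}V(\theta,\cdot)\le D$ for all $\theta$, $\beta$ and $\gamma$.

Note that $M_P=0$ exactly when the transitions do not depend on the phase.

Assumption 2 holds if, whatever the phases, any state can be steered to any state in exactly $k$ steps with probability at least $\eta>0$. Indeed, the largest span $D'$ then satisfies $D'\le k(\max R-\min R)+(1-\eta)D'$.

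Let $c(\theta)$ be the midpoint of the range of $V(\theta,\cdot)$, so that $|V(\theta,s)-c(\theta)|\le D/2$.

## III. NEAR-OPTIMALITY BOUNDS FOR GREEDY POLICIES

### A. Error bound for a model with the wrong frequency

**Definition 2.** The phase variation of $V$ is the even function

$$\omega(u)=\int\operatorname{sp}\big[V(\theta+u,\cdot)-V(\theta,\cdot)\big].$$

We also set $\mathcal E=D/T+\omega(\epsilon)$.

**Proposition 1.** Under Assumptions 1 and 2,

$$\ell(d,\alpha)\le\mathcal E,\qquad |g(\alpha)-g(\beta)|\le\mathcal E+D/T.$$

The argument is the residual bound of Odoni [9], averaged over the phase.

*Proof of Proposition 1:* Let

$$\rho(\theta,s)=V(\theta+\alpha,s)-\gamma V(\theta+\beta,s),$$

and write $\theta_t=\theta+t\alpha$. By (1), every policy satisfies

$$\mathbb E\,R_{\theta_t}(S_t,A_t)\le\mathbb E\big[V(\theta_t,S_t)-V(\theta_{t+1},S_{t+1})+\rho(\theta_t,S_{t+1})\big],\tag{2}$$

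with equality for $d$. Sum over $t<n$. The telescoped term is within $D$ of $c(\theta)-c(\theta_n)$, whose integral is zero. Hence

$$\int\max_sJ_n^\alpha\le n\int\max_s\rho+D,\qquad \int\min_sJ_n^{\alpha,d}\ge n\int\min_s\rho-D.\tag{3}$$

Since $\rho=[V(\theta+\alpha,\cdot)-V(\theta+\beta,\cdot)]+V(\theta+\beta,\cdot)/T$, we have $\int\operatorname{sp}\rho\le\mathcal E$. This proves the first claim.

Fix a state $s_0$. The number $\bar v=\int\rho(\theta,s_0)=T^{-1}\int V(\theta,s_0)$ does not depend on $\alpha$, and

$$\bar v-\mathcal E\le\int\min_s\rho\le g(\alpha)\le\int\max_s\rho\le\bar v+\mathcal E.\tag{4}$$

Taking $\alpha=\beta$ gives $|g(\beta)-\bar v|\le D/T$, and the second claim follows. ∎

For irrational $\alpha$ the phases equidistribute, and $\rho$ is continuous. The bound on the loss then holds from every initial phase.

### B. Bounding $\omega$

**Proposition 2.** Under Assumptions 1 and 2, with $M=M_R+DM_P/2$,

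$$\omega(u)\le9\,|u|\sqrt T\Big(\sqrt{DM}+D\sqrt{2M_P}\,\log_2(2T)\Big).$$

For $M_P=0$, the reason is an interpolation between bounded span and semiconvexity, a familiar property of value functions [10]. For $M_P>0$, a phase shift also changes the law of the trajectory. The second-order term then involves the very quantity we want to bound. We close this loop by an induction over dyadic time scales, similar to those used for stationary sequences [11].

*Proof of Proposition 2:* In this proof $\theta_t=\theta+t\beta$. Let $\mathbb E^u$ refer to the chain that starts at $s$, plays $A_t=d(\theta_t,S_t)$, and moves according to $P_{\theta_t+u}$. With $a=d(\theta,s)$ held fixed in the derivatives, define

$$\psi(\theta,s)=\partial_\theta R_\theta(s,a)+\gamma\sum_{s'}\partial_\theta P_\theta(s,a,s')\,V(\theta+\beta,s'),$$

$$H_n^u(\theta,s)=\mathbb E^u\sum_{t<n}\gamma^t\psi(\theta_t,S_t).$$

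We will estimate

$$\sigma_n=\int\operatorname{sp}H_n^0,\qquad \Delta_n(u)=\int\max_s|H_n^u-H_n^0|.$$

*Step 1: bounding $\sigma_n$ by $\Delta_n$.* Put

$$F_n(u)=\mathbb E^u\Big[\sum_{t<n}\gamma^tR_{\theta_t+u}(S_t,A_t)+\gamma^nV(\theta_n,S_n)\Big].$$

Telescoping with (1) gives

$$F_n(u)-V(\theta,s)=\mathbb E^u\sum_{t<n}\gamma^t\Big[R_{\theta_t+u}-R_{\theta_t}+\gamma(P_{\theta_t+u}-P_{\theta_t})V(\theta_{t+1},\cdot)\Big](S_t,A_t).$$

Subtracting $c(\theta_{t+1})$ from $V(\theta_{t+1},\cdot)$ does not change the bracket. Taylor's formula therefore yields

$$\big|F_n(u)-V(\theta,s)-uH_n^u(\theta,s)\big|\le\tfrac12Mu^2\sum_{t<n}\gamma^t.\tag{5}$$

On the other hand, (1) along the phases $\theta_t+u$ gives

$$F_n(u)\le V(\theta+u,s)-\gamma^n\,\mathbb E^u\big[V(\theta_n+u,S_n)-V(\theta_n,S_n)\big].$$

Let $\delta(\theta)=c(\theta+u)-c(\theta)$, which is within $D$ of $V(\theta+u,s)-V(\theta,s)$ for every $s$. Combining the last display with (5), we get for every $s$

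$$uH_n^u(\theta,s)\le\delta(\theta)-\gamma^n\delta(\theta_n)+2D+\tfrac12nMu^2.$$

Maximize over $s$ and integrate, using $\int\delta=0$. Doing this for $u>0$ and for $-u$, and adding, gives

$$\sigma_n\le\frac{4D}u+nMu+\Delta_n(u)+\Delta_n(-u).\tag{6}$$

*Step 2: bounding $\Delta_n$ by shorter scales.* Glaeser's inequality [12] states that a nonnegative $C^2$ function on $\mathbb R$ satisfies $f'^2\le2f\sup|f''|$. Hence, with $\kappa=\sqrt{M_P/2}$,

$$\sum_{s'}\Big(\sqrt{P_{\theta+u}(s,a,s')}-\sqrt{P_\theta(s,a,s')}\Big)^2\le\kappa^2u^2.$$

The one-step Hellinger affinities are thus at least $1-\kappa^2u^2/2$. By successive conditioning, the $n$-step path laws for shifts $u$ and $0$ have affinity $\mathcal A\ge1-n\kappa^2u^2/2$. Their total variation distance is at most $\sqrt{2(1-\mathcal A)}\le\kappa|u|\sqrt n$.

Let $Q_n^u(\theta)$ be the $n$-step transition matrix. Then

$$H_{2n}^u(\theta)=H_n^u(\theta)+\gamma^nQ_n^u(\theta)H_n^u(\theta_n).$$

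Subtract the same identity for $u=0$, and use

$$Q_n^uH_n^u-Q_n^0H_n^0=Q_n^u(H_n^u-H_n^0)+(Q_n^u-Q_n^0)H_n^0.$$

The last term is at most $\kappa|u|\sqrt n\,\operatorname{sp}H_n^0(\theta_n,\cdot)$ in absolute value. Integrating,

$$\Delta_{2n}(u)\le2\Delta_n(u)+\kappa|u|\sqrt n\,\sigma_n.$$

Set $\lambda_k=2^{-k/2}\sigma_{2^k}$. Since $\Delta_1=0$, it follows that

$$\Delta_{2^k}(u)\le\tfrac12\kappa|u|\,2^k\sum_{i<k}\lambda_i.\tag{7}$$

*Step 3: the induction.* Insert (7) into (6) and minimize over $u>0$. With $b_0=4\sqrt{DM}$ and $b_1=8D\kappa$, this gives

$$\lambda_k^2\le b_0^2+2b_1\sum_{i<k}\lambda_i.$$

If $\lambda_i\le b_0+b_1i$ for all $i<k$, the right side is at most $(b_0+b_1k)^2$. Therefore, for all $k\ge0$,

$$\lambda_k\le4\big(\sqrt{DM}+kD\sqrt{2M_P}\big).$$

Choose $n=2^k\in[T,2T)$, so that $\gamma^n\le1/e$. We have

$$H_\infty^0(\theta)=\sum_{j\ge0}\gamma^{jn}Q_{jn}^0(\theta)H_n^0(\theta_{jn}),$$

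and stochastic matrices do not increase the span. Since $4\sqrt2/(1-1/e)<9$,

$$\int\operatorname{sp}H_\infty^0\le\frac{\sigma_n}{1-1/e}\le9\sqrt T\Big(\sqrt{DM}+D\sqrt{2M_P}\log_2(2T)\Big).\tag{8}$$

*Step 4: identifying the derivative.* Value iteration for (1) keeps Lipschitz constants in $\theta$ bounded, so $V$ is Lipschitz in $\theta$.

We have $F_\infty(u)\le V(\theta+u,s)$, with equality at $u=0$. By (5) and dominated convergence, $F_\infty$ is differentiable at $0$ with derivative $H_\infty^0(\theta,s)$. Hence $\partial_\theta V=H_\infty^0$ wherever $\partial_\theta V$ exists, which is almost everywhere. Consequently $\omega(u)\le|u|\int\operatorname{sp}H_\infty^0$, and (8) finishes the proof. ∎

**Corollary.** Suppose that Assumptions 1 and 2 hold and $0<\epsilon\le1/2$.

1) If $M_P=0$, the choice $1-\gamma=\epsilon^{2/3}$ gives

$$\ell(d,\alpha)\le\big(D+9\sqrt{DM_R}\big)\epsilon^{2/3},\qquad |g(\alpha)-g(\beta)|\le\big(2D+9\sqrt{DM_R}\big)\epsilon^{2/3}.$$

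2) In general, the choice $1-\gamma=(\epsilon\ln(1/\epsilon))^{2/3}$ makes both quantities $O((\epsilon\ln(1/\epsilon))^{2/3})$. The constant depends only on $D$, $M_R$ and $M_P$.

No arithmetic condition on $\alpha$ or $\beta$ is needed.

### C. Optimality of the exponent

A *feedback rule* is a Borel map from phases and states to actions. The first lower bound covers all such rules, greedy or not. Some restriction on memory is necessary, since two consecutive phases reveal $\alpha$.

**Proposition 3.** Let $m$ be a positive multiple of $12$, and let $\epsilon=12/m^3$. There is a two-state problem with $D=1$, $M_R=4\pi^2$ and $M_P=0$ in which every feedback rule $\pi$ satisfies

$$\max\{\ell(\pi,0),\ \ell(\pi,\epsilon)\}\ge\epsilon^{2/3}/63.$$

*Proof:* The states are $0$ and $1$, and the action is the next state $s'$. The reward is

$$s'f(\theta)-\mathbf 1\{s'\ne s\},\qquad f(\theta)=m^{-2}\cos2\pi m\theta.$$

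The two states differ only by one switching fee, so $D=1$. Also $g(0)=\int f^+$ and $g(\epsilon)\ge0$.

Let $B_1$ be the set of phases at which $\pi$ switches from $0$ to $1$, and $B_0$ the set at which it switches from $1$ to $0$. The sets

$$E_1=\{f\ge1/(2m^2)\},\qquad E_0=\{f\le-1/(2m^2)\}=E_1+1/(2m)$$

have measure $1/3$. At frequency $0$ and a phase in $E_i\setminus B_i$, the rule started in the worse state stays there. Hence

$$\ell(\pi,0)\ge\frac{|E_1\setminus B_1|+|E_0\setminus B_0|}{2m^2}.$$

Suppose that $\ell(\pi,0)<1/(12m^2)$. Then the set of $\theta\in B_1$ with $\theta+1/(2m)\in B_0$ has measure more than $1/6$.

Put $n=m^2/24$, so that $n\epsilon=1/(2m)$. At frequency $\epsilon$, every block of $n+1$ steps that starts at such a phase contains a switch, whatever its initial state. The fees therefore average at least $1/(6(n+1))\ge2/m^2$ per step. Since $f\le m^{-2}$, we get $\ell(\pi,\epsilon)\ge m^{-2}$.

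In both cases the maximum is at least $1/(12m^2)=\epsilon^{2/3}/12^{5/3}$, and $12^{5/3}<63$. ∎

The same problem shows why the model must be discounted. For $\beta=0$, the greedy rule moves to the better state whenever $|f(\theta)|>1-\gamma$. At $\alpha=1/(2m)$, the sign of $f$ alternates, so at those phases the rule pays the fee at every step after the first. As $\gamma\to1$ its loss is at least $1-m^{-2}-o(1)$, although the frequency error is only $1/(2m)$.

The problem in Proposition 3 depends on $\epsilon$. For the gain, one fixed problem with sinusoidal rewards is enough.

**Proposition 4.** There is a two-state problem with $M_P=0$, satisfying Assumptions 1 and 2, whose rewards are trigonometric polynomials of degree at most one and which has the following property. For every odd prime $p$ and at least half of the integers $q\in\{1,\dots,p-1\}$,

$$g(q/p)-g(q/p+p^{-3})\ge\frac1{4\pi p^2}-O(p^{-3}),$$

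with an absolute implied constant. In particular, $g$ is not Hölder continuous with any exponent above $2/3$.

The gain thus has resonance peaks of height of order $p^{-2}$ that collapse within a distance $p^{-3}$. Maximizing over actions creates the high harmonics that the data lack.

*Proof of Proposition 4:* The states are $0$ and $1$. An action consists of the next state $s'$ and a sign $z=\pm1$. The reward is

$$s'\,(z\sin2\pi\theta-2/\pi)-50\cdot\mathbf 1\{s'\ne s\},$$

so that $D=50$. With the best sign, the coefficient of $s'$ is

$$f(\theta)=|\sin2\pi\theta|-\frac2\pi=-\sum_{k\ge1}a_k\cos4\pi k\theta,\qquad a_k=\frac4{\pi(4k^2-1)}\le\frac1{2k^2}.$$

At frequency $q/p$, the orbit average $\bar f$ of $f$ keeps exactly the terms with $p\mid k$. The controller can stay in the better state of its orbit. Since $\bar f$ has mean zero,

$$g(q/p)\ge\int\bar f^{\,+}=\frac12\int|\bar f|\ge\frac12\Big|\int\bar f\cos4\pi p\theta\Big|=\frac{a_p}4\ge\frac1{4\pi p^2}.$$

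Now let $\alpha=q/p+p^{-3}$. Split $f=f_1+f_2$, where $f_1$ contains the terms with $k\le p^2/4$. For these $k$:

- if $p\nmid k$, then $\|2k\alpha\|\ge\frac12\|2kq/p\|$;
- if $k=jp$, then $\|2k\alpha\|=2j/p^2$.

Solving term by term, we can write $f_1(\theta)=h(\theta+\alpha)-h(\theta)$, with

$$\max|h|\le\sum_{k\le p^2/4}\frac{a_k}{4\|2k\alpha\|}\le\frac{Z(q)}4+\sum_{j\ge1}\frac1{16j^3},\qquad Z(q)=\sum_{p\nmid k}\frac1{k^2\|2kq/p\|}.$$

For $p\nmid k$, the residue $2kq$ runs over all nonzero residues as $q$ does. By subadditivity of $x\mapsto x^{3/4}$, the mean of $Z(q)^{3/4}$ over $q$ is at most

$$\zeta(3/2)\,\frac2{p-1}\sum_{r=1}^{(p-1)/2}\Big(\frac pr\Big)^{3/4}\le4\,\zeta(3/2)\Big(\frac{2p}{p-1}\Big)^{3/4}<24.$$

Hence $Z(q)\le48^{4/3}<175$ for at least half of the $q$. For those $q$, we have $\max|h|<50$.

During each stay in state $1$, the terms $f_1$ telescope to less than $100$. This is cancelled by the fees for entering and leaving, up to a bounded term at the ends of the horizon. Therefore

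$$g(\alpha)\le\int|f_2|\le\Big(\frac12\sum_{k>p^2/4}a_k^2\Big)^{1/2}=O(p^{-3}).\qquad∎$$

## IV. A CALENDAR ALGORITHM

Anchoring the model at the current phase requires a new periodic solution at each step. When only the rewards are seasonal, one solution suffices.

### A. Correction mechanism

Take $\beta=q/p$ in lowest terms and a block length $n$.

1) Draw $\xi$ uniformly on $\mathbb T$. Solve (1) on the $p$ phases $\xi+j/p$, for instance by the value iteration of [1].

2) At times $0,n,2n,\dots$, reset a calendar $\hat\theta$ to the one of these phases nearest to the true phase.

3) At each step, play $d(\hat\theta,s)$ and advance $\hat\theta$ by $\beta$.

### B. Loss rate

**Proposition 5.** Under Assumptions 1 and 2 with $M_P=0$, the loss of this policy, with rewards also averaged over $\xi$, is at most

$$4\mathcal E+\frac{3D}n+M_R\Big(\frac1{2p}+n\epsilon\Big)^2.$$

For $\epsilon>0$ and $T=n=\lceil\epsilon^{-2/3}\rceil$, this is $O(\epsilon^{2/3}+p^{-2})$.

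The calendar is allowed to drift by about $\epsilon^{1/3}$ of a cycle between corrections. Every irrational $\alpha$ has infinitely many approximations with $\epsilon<p^{-2}$, and for these the loss is $O(p^{-4/3})$.

*Proof of Proposition 5:* Consider one block. Let $\hat\theta$ be its initial calendar phase and $\hat\theta+u_0$ its initial true phase. The true phase and $\xi$ are independent and uniform, so $\hat\theta$ is uniform and independent of $u_0$. The discrepancy after $t<n$ steps is $u_t=u_0+t(\alpha-\beta)$, with $|u_t|\le U=1/(2p)+n\epsilon$.

For $z\in\{-1,0,1\}$, let $G_z(s)$ be the expected reward of the block from state $s$, with rewards evaluated at the phases $\hat\theta+t\beta+zu_t$. The actual reward is $G_1$. The law of the states and actions is the same for all $z$, so

$$G_1\ge2G_0-G_{-1}-nM_RU^2.$$

The term $G_0$ is the reward of $d$ at frequency $\beta$. The term $G_{-1}$ is the reward of some policy at the mirror frequency $2\beta-\alpha$, from the uniform phase $\hat\theta-u_0$. By (3) and (4) at these two frequencies,

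$$\mathbb E\min_sG_0\ge n(\bar v-\mathcal E)-D,\qquad \mathbb E\max_sG_{-1}\le n(\bar v+\mathcal E)+D.$$

Thus $\mathbb E\min_sG_1\ge n(\bar v-3\mathcal E)-3D-nM_RU^2$. Sum over the blocks and compare with $g(\alpha)\le\bar v+\mathcal E$. The stated rate follows from Proposition 2. ∎

## V. APPLICATION TO GRID-LEVEL STORAGE

### A. Model Description

The state is a charge level $x\in\{0,\dots,K\}$ together with a price cell $j$. The cell follows a finite, irreducible, aperiodic Markov chain with stationary law $\nu$, unaffected by the phase and the actions. The action changes the charge by an integer $a$, with $|a|\le\bar a$ and $0\le x+a\le K$.

The reward $r_\theta(j,a)$ is concave in $a\in\{-\bar a,\dots,\bar a\}$ and vanishes at $a=0$. Its increments in $a$, the marginal prices, are bounded by $B$ in absolute value and are $L$-Lipschitz in $\theta$. Assumptions 1 and 2 are not used in this section.

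The finite-state model of [1] has this form when its lognormal parameters are Lipschitz functions of the phase. Its cells are independent and equiprobable, and only the price attached to each cell is seasonal. For nonnegative prices, efficiency losses are also covered.

### B. Results

**Proposition 6.** For this model,

$$\ell(d,\alpha)\le K\big(L\epsilon+(1-\gamma)B\big),\qquad |g(\alpha)-g(\beta)|\le\tfrac12KL\epsilon.$$

The constant $\frac12$ cannot be lowered.

Here $\gamma$ may be taken arbitrarily close to one. The resulting bound $KL\epsilon$ is the capacity times the largest price change caused by one step of drift. It is below $KL/p^2$ when $\epsilon<p^{-2}$. The proof builds on the well-known concavity of storage values [13].

*Proof of Proposition 6:* Let $w(\theta,x,j)=V(\theta,x,j)-V(\theta,x-1,j)$ for $1\le x\le K$. We claim that $w$ is nonincreasing in $x$, bounded by $B$, and $L$-Lipschitz in $\theta$.

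These properties hold for the zero function. They are preserved by averaging over the next cell, by shifting the phase, and by multiplying by $\gamma$.

The maximization in (1) is the sup-convolution of two concave sequences: the continuation value and $a\mapsto r_\theta(j,-a)$. Its increments are those of the two sequences, merged in decreasing order. The new increment at $x$ is therefore the $(x+\bar a)$-th largest of a list of $L$-Lipschitz functions of $\theta$, each bounded by $B$. An order statistic inherits both properties. The claim follows by value iteration.

Now sum (2) over time. The cell process is the same for all policies, and its law converges geometrically to $\nu$. So $g(\alpha)$ and the gain $g(\alpha)-\ell(d,\alpha)$ of the greedy rule both lie between

$$\int\sum_j\nu(j)\min_x\rho(\theta,x,j)\qquad\text{and}\qquad\int\sum_j\nu(j)\max_x\rho(\theta,x,j).$$

The increment of $\rho$ at $x$ equals $e_x+(1-\gamma)w(\theta+\beta,x,j)$, where

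$$e_x=w(\theta+\alpha,x,j)-w(\theta+\beta,x,j),\qquad |e_x|\le L\epsilon.$$

Adding the $K$ increments in absolute value proves the bound on the loss.

Each $e_x$ has integral zero, so $\int e_x^+=\int e_x^-\le L\epsilon/2$. With $\bar v=(1-\gamma)\int\sum_j\nu(j)V(\theta,0,j)$, we obtain

$$|g(\alpha)-\bar v|\le\tfrac12KL\epsilon+(1-\gamma)KB.$$

Apply this also with $\alpha=\beta$, and let $\gamma\to1$. This proves the bound on the gain.

For sharpness, take a lossless battery with $\bar a=1$ and the deterministic price $L\|\theta\|$. Then $g(0)=0$. For small $\alpha>0$, charge during the $K$ steps after the phase crosses $0$, and discharge during the $K$ steps after it crosses $1/2$. Each cycle earns at least $KL(1/2-2K\alpha)$. Hence $g(\alpha)\ge\frac12KL\alpha-2K^2L\alpha^2$. ∎

## VI. CONCLUSION

For smooth seasonal problems of bounded span, rounding the frequency has a cost governed by the exponent $2/3$. The discount factor controls this cost, because it keeps the greedy rule from chasing resonances that exist only in the rounded model. Storage is less fragile: its marginal values are never steeper in the phase than the prices, so the cost is linear.

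Two questions remain open. We do not know whether the logarithm for seasonal transitions is necessary, since our lower bounds use seasonal rewards only. We have also proved the guarantee for the calendar algorithm only when the transitions are not seasonal.

## REFERENCES

[1] Y. Hu and B. Defourny, "Near-optimality bounds for greedy periodic policies with application to grid-level storage," in *Proc. IEEE ADPRL*, 2014.

[2] J. O. Riis, "Discounted Markov programming in a periodic process," *Operations Research*, vol. 13, 1965.

[3] A. Khojaste, G. Pritchard, and G. Zakeri, "Quantile Fourier regressions for decision making under uncertainty," arXiv:2409.10455, 2024.

[4] V. Kungurtsev, "Quasi-ergodic control of multi-periodic autoregressive processes: Formulation and examples," arXiv:2509.24729, 2025.

[5] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

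[6] M. Petrik and B. Scherrer, "Biasing approximate dynamic programming with a lower discount factor," in *Proc. NIPS*, 2008.

[7] N. Jiang, A. Kulesza, S. Singh, and R. Lewis, "The dependence of effective planning horizon on model accuracy," in *Proc. AAMAS*, 2015.

[8] J. Avron, P. van Mouche, and B. Simon, "On the measure of the spectrum for the almost Mathieu operator," *Communications in Mathematical Physics*, vol. 132, 1990.

[9] A. R. Odoni, "On finding the maximal gain for Markov decision processes," *Operations Research*, vol. 17, 1969.

[10] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[11] M. Peligrad and S. Utev, "A new maximal inequality and invariance principle for stationary sequences," *Annals of Probability*, vol. 33, 2005.

[12] G. Glaeser, "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier*, vol. 13, 1963.

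[13] N. Secomandi, "Optimal commodity trading with a capacitated storage asset," *Management Science*, vol. 56, 2010.
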